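# Trading Width for Tasks: A Square-Root Law for Learning Linear Representations of Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In metalearning and in data-driven dimension reduction, past tasks are used to choose a subspace of $\mathbb R^d$ in which future tasks will be solved. Without polynomial dependence on conditioning, the known distribution-free guarantees for competing with the best $k$-dimensional subspace need at least $dk$ tasks. We determine how much a learner saves by returning a wider subspace, of dimension $K$. For convex tasks whose feasible sets contain a ball of radius $\tau$, we show that $\tilde O\big(dk^{5/2}/(\varepsilon\sqrt K)\big)$ tasks suffice for excess loss $\varepsilon$, with logarithmic dependence on $1/\tau$. We also show that $\tilde\Omega\big(dk^{3/2}/(\varepsilon\sqrt K)\big)$ tasks are necessary. For every fixed rank, the task complexity is therefore $\tilde\Theta\big(d/(\varepsilon\sqrt K)\big)$. For tasks that are only star-convex, the complexity is $\tilde\Theta(dk/\varepsilon)$ at every width from $2k$ to $d/2$. The proofs start from a contraction argument developed for covering numbers in safe reinforcement learning. The main new tool is a geometric lemma: a random flat of dimension $\tilde O(s^2)$ through the centroid of a convex body is likely to meet any given convex subset of relative volume $e^{-s}$.

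## 1. Introduction

Related problems can often be solved within one low-dimensional subspace. In metalearning, this subspace is a shared linear representation, which reduces the number of examples needed for a new task (Baxter, 2000). In data-driven projection, it reduces the number of variables in a new optimization problem (Sakaue & Oki, 2024). In both settings, training tasks can be much scarcer than the ambient dimension $d$.

Aliakbarpour et al. (2024) studied how many tasks distribution-free metalearning requires. For halfspaces, their learner of a $k$-dimensional representation uses $\tilde O(dk^2/\varepsilon^4)$ tasks. Their improper learner uses $O(d)$ tasks, but its output need not be a linear representation. For linear programs, Sakaue & Oki (2024) obtained $\tilde O(dk^2/\varepsilon^2)$ and showed that uniform convergence requires $\Omega(dk/\varepsilon)$.

These results leave open the case between proper and improper learning, in which the learner returns an ordinary linear representation of larger dimension $K$. *Can width replace tasks, and at what rate?* We know of no earlier distribution-free answer.

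Our starting point is the Objective–Constraint Decomposition of Roknilamouki et al. (2025). They study values defined by optimizing over a feasible set that moves with a parameter. Under star-convexity, a slight contraction toward a safe anchor keeps a solution feasible for all nearby parameters, so the safety margin enters the metric entropy only logarithmically. A representation is also a feasible set that moves with a parameter. The same contraction shows that every representation is surrounded by a ball of almost equally good ones, however complicated the tasks are.

Our **first contribution** turns this ball into a potential for a cutting method. For convex tasks, a representation of width about $ks^2$ solves the next task unless that task removes all but an $e^{-s}$ fraction of the remaining parameters. The ball is never removed, so such tasks are rare. This gives the bound $\tilde O(dk^{5/2}/(\varepsilon\sqrt K))$ without any realizability assumption. For fixed $k$ and $\varepsilon$, width $d^{2/3}$ needs only $\tilde O(d^{2/3})$ tasks.

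Our **second contribution** is a pair of lower bounds against all learners. The square root is optimal for convex tasks, and star-convexity alone permits no saving beyond logarithms.

| Tasks | Lower bound | Upper bound |
|---|---|---|
| Star-convex | $\tilde\Omega(dk/\varepsilon)$ | $\tilde O(dk/\varepsilon)$ |
| Convex, fixed $k$ | $\tilde\Omega\big(d/(\varepsilon\sqrt K)\big)$ | $\tilde O\big(d/(\varepsilon\sqrt K)\big)$ |
| Convex, any $k$ | $\tilde\Omega\big(dk^{3/2}/(\varepsilon\sqrt K)\big)$ | $\tilde O\big(\min\{dk,\,dk^{5/2}/\sqrt K\}/\varepsilon\big)$ |

The table assumes $2k\le K\le cd$ and a small inverse-polynomial margin. The last row leaves a gap of at most a factor $k$, which we do not close.

**Other related works.** Appendix A discusses further literature and credits the techniques we borrow.

## 2. Problem formulation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge3$. A *task* is a lower semicontinuous function $f:\mathbb R^d\to[0,1]$ that equals $1$ outside $\mathbb B$. Infeasible solutions receive the maximal loss $1$. A *representation* is a linear subspace $W$, its *width* is $\dim W$, and its value on a task is
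$$V_f(W)=\min_{w\in W}f(w).$$

**Performance metric.** The learner observes $T$ independent tasks from an unknown distribution $Q$ and returns $\widehat W$ of width at most $K\le d$. Its excess loss is
$$\mathbb E\,V_f(\widehat W)-\inf_{\dim P\le k}\mathbb E\,V_f(P),$$
where $f\sim Q$ is a fresh task and the first expectation also covers training. The *task complexity* $T^*$ of a class is the least $T$ for which some learner has excess loss at most $\varepsilon$ for every $Q$ on that class. Tasks are observed in full, except in Corollary 5.4. We make the usual measurability assumptions.

**Online version.** For a fixed sequence $f_1,\dots,f_T$, the learner chooses $W_t$ before seeing $f_t$, and
$$\mathrm{Regret}(T)=\mathbb E\sum_t V_{f_t}(W_t)-\inf_{\dim P\le k}\sum_tV_{f_t}(P).$$
If the regret is at most $R$ on every sequence, then returning $W_t$ for a uniform $t$ gives excess loss at most $R/T$.

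**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive universal constants. We set $p=dk$, $\kappa=1/T$ and $L=\ln(12T/\tau)$, where $\tau$ is the margin defined below. Tildes hide powers of $\ln(d/(\varepsilon\tau))$. For $u\le1$, any subset of the unit ball of an $m$-dimensional normed space contains a $u$-net of size at most $(3/u)^m$.

## 3. Star-Convex and Convex Tasks

Fix a known margin $\tau\in(0,1]$.

**Assumption 3.1 (Star-convex task).** For all $w\in\mathbb R^d$, $z\in\tau\mathbb B$ and $\alpha\in[0,1]$,
$$f(\alpha w+(1-\alpha)z)\le\alpha f(w)+(1-\alpha).$$

**Assumption 3.2 (Convex task).** Assumption 3.1 holds, and every sublevel set of $f$ is convex.

**Example (Convex programs).** Let $F$ be closed and convex with $\tau\mathbb B\subseteq F\subseteq\mathbb B$, and let $\ell:F\to[0,1]$ be convex and continuous. The task equal to $\ell$ on $F$ and to $1$ elsewhere is convex. After normalization, this covers bounded linear, convex quadratic and semidefinite programs with a common interior point. The number of constraints is unrestricted.

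**Comparison.** Assumption 3.1 lets us mix a good solution with a point near the anchor $0$. Assumption 3.2 also lets us mix two good solutions. The classes have the same task complexity, up to logarithms, at width $2k$. They separate as the width grows.

## 4. Our Approach

Let $\mathcal Y$ be a $(\kappa\tau/2)$-net of the unit ball of $\mathbb R^k$ with $|\mathcal Y|\le e^{kL}$. With $C_1\ge8$ as in Lemma 6.2, put
$$N=\Big\lfloor \frac K{2k}\Big\rfloor-1,\qquad s=\sqrt{\frac N{C_1\ln^3p}},\qquad M=\Big\lfloor \frac{pL}s\Big\rfloor .$$
We use Algorithm 1 when $N\ge C_1L^2\ln^3p$. Smaller widths are handled by a net (Appendix C.2).

A *script* lists at most $M$ rounds and attaches to each a pair $(y,\theta)\in\mathcal Y\times\{\kappa,2\kappa,\dots,1\}$.

**Algorithm 1 (Cut and Widen).**

1. Give each script $e$ weight $1$ and the body $\mathcal C_e=\{B\in\mathbb R^{d\times k}:\|B\|\le2\}$.
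2. For $t=1,\dots,T$, run lines 3–7.
3. For each $e$, let $B_0$ and $\Sigma$ be the mean and covariance of the uniform law on $\mathcal C_e\subset\mathbb R^p$. Draw $B_1,\dots,B_N$ independently from $\mathcal N(0,\Sigma)$.
4. Set $W_t^e=\mathrm{range}(B_0)+\dots+\mathrm{range}(B_N)$.
5. Draw $e,e'$ independently in proportion to the weights. Play $W_t=W_t^e+W_t^{e'}$.
6. Observe $f_t$, and multiply the weight of each $e$ by $\exp(-V_{f_t}(W_t^e))$.
7. If $e$ lists round $t$ with $(y,\theta)$, replace $\mathcal C_e$ by $\mathcal C_e\cap\{B:f_t(By)\le\theta\}$, unless this set has volume zero.

**Lines 3–4 (Widening).** The subspace $W_t^e$ contains the range of every matrix in the flat $B_0+\mathrm{span}(B_1,\dots,B_N)$. It therefore suffices that this flat contain one good matrix.

**Lines 5–6 (Aggregation).** The output has width at most $2k(N+1)\le K$, and it is at least as good as the better of the two sampled proposals. This gives a $1/\varepsilon$ rate even without realizability.

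**Line 7 (Cutting).** The condition $V_{f_t}(\mathrm{range}\,B)\le\theta$ is not convex in $B$. It becomes convex once the coefficient vector $y$ is fixed. A script guesses $y$ and $\theta$ only on the few rounds that call for a deep cut.

## 5. Analysis

The lower bounds below assume $d\ge C$, $\tau\le d^{-6}$ and $\varepsilon<1/4$.

### 5.1 Star-Convex Results

**Theorem 5.1 (Width does not help for star-convex tasks).** Under Assumption 3.1:

(a) If $K\ge2k$, some learner has $\mathrm{Regret}(T)\le dkL+1$. Hence $T^*=\tilde O(dk/\varepsilon)$.

(b) If $k\le K\le d/2$, then $T^*\ge c\,\dfrac{dk\ln(1/\tau)}{\varepsilon\ln d}$.

### 5.2 The Square-Root Law for Convex Tasks

**Theorem 5.2 (Upper bound).** Under Assumption 3.2, for $2k\le K\le d$, some learner has
$$\mathrm{Regret}(T)\le C\,\frac{dk^{5/2}}{\sqrt K}\,L^2\ln^{3/2}d .$$
Hence $T^*=\tilde O\big(dk^{5/2}/(\varepsilon\sqrt K)\big)$.

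**Theorem 5.3 (Lower bound).** Under Assumption 3.2, for $k\le K\le cd$,
$$T^*\ge c\,\frac{dk^{3/2}}{\varepsilon\sqrt{K\ln(2K/k)}} .$$

Both lower bounds hold even when some $k$-dimensional subspace has zero loss on every nonconstant task.

**Comparison with data-driven projection.** The bounds of Sakaue & Oki (2024) and Nguyen & Nguyen (2026) are $\tilde O(dk^2/\varepsilon^2)$ for linear and convex quadratic programs. They need no margin and use width $k$. With an inverse-polynomial margin and width $2k$, Theorem 5.1 gives $\tilde O(dk/\varepsilon)$ in expectation for all convex programs. Theorem 5.2 goes below the parameter count $dk$ once $K$ exceeds $k^3$ by polylogarithmic factors.

**Corollary 5.4 (Metalearning halfspaces).** Let each task be a distribution on $\mathbb B\times\{\pm1\}$. Suppose some $k$-dimensional subspace contains, for every task, a unit vector that separates it with known margin $\gamma$. For $2k\le K\le d$, it suffices to see $\tilde O(dk^{5/2}/(\varepsilon\sqrt K))$ tasks, with $O(K/\varepsilon^2)$ examples each, to return $\widehat W$ of width at most $K$ with
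$$\mathbb E\inf_{w\in\widehat W}\mathrm{err}(w)\le\varepsilon .$$
The number of tasks depends on $1/\gamma$ only through logarithms.

## 6. Outline of the Proof

**Step 1: Contraction.** We hold the objective fixed and move only the constraint, following Roknilamouki et al. (2025).

**Lemma 6.1.** Let $f$ satisfy Assumption 3.1, and let $B^*\in\mathbb R^{d\times k}$ be an orthonormal basis of $P$. There is $y\in\mathcal Y$ such that $f(By)\le V_f(P)+\kappa$ whenever $\|B-B^*\|\le\kappa\tau/2$.

*Proof.* Let $w\in P\cap\mathbb B$ attain $V_f(P)$. Choose $y\in\mathcal Y$ within $\kappa\tau/2$ of $(1-\kappa)B^{*\top}w$. Then $|By-(1-\kappa)w|\le\kappa\tau$, so $By=(1-\kappa)w+\kappa z$ for some $z\in\tau\mathbb B$. Apply Assumption 3.1. ∎

**Step 2: Hitting a convex set with a flat.** By the theorem of Grünbaum (1960), a convex subset with more than a $1-1/e$ fraction of a convex body's volume contains the centroid. A flat can reach exponentially smaller subsets.

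**Lemma 6.2.** There is a universal $C_1\ge 8$ with the following property. Let $\mathcal C'\subseteq\mathcal C\subset\mathbb R^p$ be convex bodies with $\mathrm{vol}\,\mathcal C'\ge e^{-s}\mathrm{vol}\,\mathcal C$, where $p\ge3$ and $s\ge1$. Let $m,\Sigma$ be the mean and covariance of the uniform law on $\mathcal C$, and let $\xi_1,\dots,\xi_N\sim\mathcal N(0,\Sigma)$ be independent. If $N\ge C_1s^2\ln^3p$, then $m+\mathrm{span}(\xi_1,\dots,\xi_N)$ meets $\mathcal C'$ with probability at least $1-e^{-N/8}$.

**Step 3: Final assembly.** One script cuts exactly when the volume would fall by a factor greater than $e^s$. Step 1 limits it to $M$ cuts, and Step 2 shows that it is nearly optimal on the other rounds. Aggregation costs the logarithm of the number of scripts, which is $O(kLM)$.

The lower bounds hide many independent symbols in one $k$-dimensional subspace. Each task reveals one symbol, and no subspace of width $K$ can solve the tasks for most values of most symbols.

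## 7. Conclusion

For convex tasks of fixed rank, quadrupling the width halves the number of tasks needed, up to logarithms, and no learner does better. Star-convexity controls the covering number but gives no such exchange. Two questions remain. The factor $k$ between Theorems 5.2 and 5.3 is the cost of guessing a vector in $\mathcal Y$ at each cut, and we do not know whether it is necessary. Our learner also enumerates exponentially many scripts, so an efficient version is open.

---

Appendix A covers related work. Appendix B proves Lemma 6.2, Appendix C the upper bounds, and Appendix D the lower bounds.

## A. Related Works

**Learning representations.** Tripuraneni et al. (2021) and Even & Massoulié (2025) recover shared subspaces under assumptions on the task distributions. The bounds of Maurer et al. (2016) can avoid $d$, but depend polynomially on norms and Lipschitz constants. Alquier et al. (2017) apply exponential weights to representations. Ye et al. (2026) learn decision-sufficient representations for linear optimization.

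**Borrowed techniques.** Contraction toward a safe action also appears in Amani et al. (2021). The volume potential is that of the classical center-of-gravity method. Scripts adapt the experts of Ben-David et al. (2009), and constant regret from the better of two experts is due to Bhaskara et al. (2023). Larsen et al. (2022) use Gordon's theorem to study training in random subspaces. Lemma B.1 and its method are due to Bizeul & Klartag (2025); we include a proof for completeness. Lemma D.2 uses random polytopes in the manner of Gluskin (1981), and Lemma D.3 is a quantitative real version of a subspace design (Guruswami & Xing, 2013).

## B. Hitting Convex Sets with Random Flats

A law is *isotropic* if it has mean $0$ and covariance $I$, and a body is isotropic if its uniform law is. Let $g$ be a standard Gaussian vector in $\mathbb R^p$. For a convex body $\mathcal C$ with $0$ in its interior, let $\|x\|_{\mathcal C}=\inf\{u>0:x\in u\mathcal C\}$. We use four known facts.

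**(F1)** (Klartag, 2023.) There is $\psi$ with $1\le\psi^2\le C\ln p$ such that every log-concave law $\nu$ on $\mathbb R^p$ satisfies $\mathrm{Var}_\nu\varphi\le\psi^2\|\mathrm{Cov}\,\nu\|\,\mathbb E_\nu|\nabla\varphi|^2$ for all locally Lipschitz $\varphi$.

**(F2)** (Bobkov & Ledoux, 1997.) Consequently, if $\nu$ is also isotropic and $\varphi$ is 1-Lipschitz, then $\mathbb E_\nu\exp((\varphi-\mathbb E_\nu\varphi)/\psi)\le3$.

**(F3)** (Kannan et al., 1995.) An isotropic convex body contains the unit ball.

**(F4)** (Gordon, 1988.) Let $S$ be a closed subset of the unit sphere, let $\mathrm w(S)=\mathbb E\max_{\lambda\in S}\langle\lambda,g\rangle$, and let $G$ be an $N\times p$ standard Gaussian matrix. For $u>0$,
$$\Pr\Big[\min_{\lambda\in S}|G\lambda|\le \tfrac N{\sqrt{N+1}}-\mathrm w(S)-u\Big]\le e^{-u^2/2}.$$

### B.1 A Gaussian inside an isotropic body

**Lemma B.1.** Every isotropic convex body $\mathcal C\subset\mathbb R^p$, $p\ge3$, satisfies $\mathbb E\|g\|_{\mathcal C}\le\Lambda:=C\ln p$.

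*Proof.* Apply stochastic localization (Eldan, 2013; Lee & Vempala, 2017) to the uniform law on $\mathcal C$. It gives log-concave laws $\mu_t$ on $\mathcal C$, driven by a Brownian motion $\omega$. Their means and covariances satisfy $a_0=0$, $A_0=I$ and
$$da_t=A_t\,d\omega_t,\qquad dA_t=\sum_iH_i\,d\omega_{i,t}-A_t^2\,dt .$$
Here $H_i=\mathbb E[x_ixx^\top]$, where $x$ is a centered sample from $\mu_t$.

*The covariance stays near $I$.* For a unit vector $u$, put $H_u=\mathbb E[\langle x,u\rangle xx^\top]$. Cauchy–Schwarz and (F1) give
$$\|H_u\|_F^2=\mathbb E[\langle x,u\rangle\,x^\top H_ux]\le2\psi\|A_t\|^{3/2}\|H_u\|_F .$$
Also $u^\top(\sum_iH_i^2)u=\|H_u\|_F^2$. Let $\zeta$ be the first time at which $\|A_t-I\|=1/2$. Before $\zeta$, we have $\|\sum_iH_i^2\|\le14\psi^2$.

Let $Y_t$ be the martingale part of $A_t-I$, stopped at $\zeta$. The second derivative of $\mathrm{tr}\,e^{\beta Y}$ in direction $H$ is at most $\beta^2\mathrm{tr}(e^{\beta Y}H^2)$. Itô's formula and Grönwall's inequality therefore give
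$$\mathbb E\,\mathrm{tr}\,e^{\pm\beta Y_t}\le p\,e^{7\beta^2\psi^2t}.$$
Set $t_0=1/(448\psi^2\ln(2p^3))$ and $\beta=1/(56\psi^2t_0)$. The drift up to time $t_0\wedge\zeta$ has norm at most $9t_0/4\le1/4$. Hence
$$\Pr[\zeta\le t_0]\le\Pr[\|Y_{t_0}\|\ge1/4]\le2p\,e^{7\beta^2\psi^2t_0-\beta/4}=p^{-2}.$$

Let $\bar A_t$ equal $A_t$ up to $\zeta$ and $I$ afterwards, and put $\bar a=\int_0^{t_0}\bar A_t\,d\omega_t$. If $\zeta>t_0$, then $\bar a=a_{t_0}\in\mathcal C$. By (F3) and Cauchy–Schwarz,
$$\mathbb E\|\bar a\|_{\mathcal C}\le1+p^{-1}(\mathbb E|\bar a|^2)^{1/2}\le2 .$$

*Extracting a Gaussian.* Put $R_t=(2\bar A_t)^{-1}\preceq I$ and $S_t=(I-R_t^2)^{1/2}$. With an independent Brownian motion $\bar\omega$, define
$$d\omega'=R\,d\omega+S\,d\bar\omega,\qquad d\omega''=S\,d\omega-R\,d\bar\omega .$$
By Lévy's characterization, these are independent Brownian motions, and
$$\bar a=\tfrac12\omega'_{t_0}+\int_0^{t_0}\bar A_tS_t\,d\omega''_t .$$
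Every bounded function of the path $\omega'$ is a constant plus an integral against $\omega'$, so it is orthogonal to the last term. Thus $\mathbb E[\bar a\mid\omega']=\omega'_{t_0}/2$. Jensen's inequality gives $\mathbb E\|g\|_{\mathcal C}\le4/\sqrt{t_0}\le C\ln p$. ∎

### B.2 Proof of Lemma 6.2

The statement is affinely invariant, so let $\mathcal C$ be isotropic. Let $X$ and $X'$ be uniform on $\mathcal C$ and $\mathcal C'$, and let $m',\Sigma'$ be the mean and covariance of $X'$.

**The mean moves little.** The density of $X'$ is at most $e^s$ times that of $X$. By (F2) and Jensen's inequality, every 1-Lipschitz $\varphi$ satisfies
$$\mathbb E\varphi(X')-\mathbb E\varphi(X)\le\rho:=\psi(s+2).\tag{1}$$
Taking $\varphi$ linear gives $|m'|\le\rho$.

**Few directions shrink.** Let $\Pi$ project onto the eigenvectors of $\Sigma'$ with eigenvalue below $1/4$, and let $r$ be its rank. The variable $|\Pi(X-m')|$ has second moment at least $r$, and variance at most $\psi^2$ by (F1). Applying (1) to $\varphi(x)=-|\Pi(x-m')|$ gives
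$$\sqrt r-\psi\le\mathbb E|\Pi(X-m')|\le\mathbb E|\Pi(X'-m')|+\rho\le\sqrt r/2+\rho .$$
Since $\rho\ge3\psi$, we get $\sqrt r\le3\rho$.

**Separating directions have small width.** Let $S$ be the set of unit vectors $\lambda$ with $\langle\lambda,x\rangle\ge0$ on $\mathcal C'$. If the span of the $\xi_j$ misses $\mathcal C'$, then some $\lambda\in S$ is orthogonal to every $\xi_j$. We may therefore assume that $S$ is nonempty.

For $z\ne0$, the point $m'+z/\|z\|_{\mathcal C'-m'}$ lies in $\mathcal C'$. So every $\lambda\in S$ satisfies
$$\langle\lambda,-z\rangle\le\rho\,\|z\|_{\mathcal C'-m'} .$$
Lemma B.1, applied to $\Sigma'^{-1/2}(\mathcal C'-m')$, and the symmetry of $g$ give $\mathbb E\max_{\lambda\in S}\langle\lambda,\Sigma'^{1/2}g\rangle\le\rho\Lambda$.

The mean of a convex function of a centered Gaussian increases with the covariance, and $I\preceq4\Sigma'+\Pi$. Therefore
$$\mathrm w(S)\le2\rho\Lambda+\sqrt r\le Cs\ln^{3/2}p .$$
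For large $C_1$, this is at most $\sqrt N/4$, while $N/\sqrt{N+1}\ge3\sqrt N/4$. Apply (F4) with $u=\sqrt N/2$. ∎

## C. Proofs of the Upper Bounds

### C.1 Aggregating with two draws

**Lemma C.1.** Let a finite set $\mathcal E$ of experts propose subspaces $W_t^e$ that do not depend on the draws in line 5. Lines 5–6, started from uniform weights, guarantee
$$\mathbb E\sum_tV_{f_t}(W_t)\le\min_e\mathbb E\sum_tV_{f_t}(W_t^e)+\ln|\mathcal E| .$$

*Proof.* Condition on the proposals. Let $\ell,\ell'\in[0,1]$ be the losses of the two experts drawn in a round. Since $\mathbb E|\ell-\ell'|\ge\mathbb E(\ell-\ell')^2=2\,\mathrm{Var}\,\ell$,
$$\mathbb EV_{f_t}(W_t)\le\mathbb E\min(\ell,\ell')\le\mathbb E\ell-\mathrm{Var}\,\ell\le-\ln\mathbb Ee^{-\ell}.$$
The last step applies $e^x\le1+x+x^2$ to $x=\mathbb E\ell-\ell\le 1$. The right side is the decrease in the logarithm of the total weight. Sum over rounds, and bound the final total weight below by the weight of any one expert. ∎

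### C.2 Proof of Theorem 5.1(a)

Take as experts the ranges of the matrices in a $(\kappa\tau/2)$-net of $\{B:\|B\|\le1\}$. There are at most $e^{dkL}$ of them. By Lemma 6.1, for each $P$ one expert has loss at most $V_{f_t}(P)+\kappa$ in every round. Apply Lemma C.1. ∎

### C.3 Proof of Theorem 5.2

If $N<C_1L^2\ln^3p$, then $K/k\le CL^2\ln^3d$ and the claim follows from Theorem 5.1(a). Otherwise $s\ge1$, $N\ge K/(4k)$ and $e^{-N/8}\le1/T$, and we run Algorithm 1.

Fix the tasks and a $k$-dimensional $P$ with orthonormal basis $B^*$. Let $y_t$ be given by Lemma 6.1. Let $\theta_t$ be $V_{f_t}(P)+\kappa$, rounded up to a multiple of $\kappa$ and capped at $1$. The set
$$\mathcal D_t=\{B:f_t(By_t)\le\theta_t\}$$
is closed and convex, and it contains the operator-norm ball of radius $\kappa\tau/2$ around $B^*$.

Define a script recursively. With $\mathcal C$ its current body, it lists round $t$, with the pair $(y_t,\theta_t)$, exactly when
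$$\mathrm{vol}(\mathcal C\cap\mathcal D_t)<e^{-s}\,\mathrm{vol}\,\mathcal C .$$
The body always contains the ball around $B^*$, whose volume is a fraction $(\kappa\tau/4)^p\ge e^{-pL}$ of the initial volume. So at most $M$ rounds are listed. The script does not depend on the algorithm's randomness.

On an unlisted round, Lemma 6.2 shows that this script's flat meets $\mathcal D_t$ with probability at least $1-1/T$. Its loss is then at most $\theta_t\le V_{f_t}(P)+2\kappa$. Its expected total loss is thus at most $\sum_tV_{f_t}(P)+M+3$.

There are at most $(1+T^2|\mathcal Y|)^M\le e^{3kLM}$ scripts. Lemma C.1 gives
$$\mathrm{Regret}(T)\le3kLM+M+3\le C\,\frac{dk^2L^2}s\le C\,\frac{dk^{5/2}}{\sqrt K}L^2\ln^{3/2}d .\qquad∎$$

### C.4 Proof of Corollary 5.4

For a sample of $n$ examples $x_i$ with labels $b_i$, put
$$\ell(w)=\frac1{2n}\sum_i\big(1-b_i\langle w,x_i\rangle/\gamma\big)_+,\qquad F=\{w\in\mathbb B:\ell(w)\le1\}\supseteq\gamma\mathbb B .$$
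These define a convex task $f$ with $\tau=\gamma$, on which the promised subspace has value zero. Theorem 5.2 gives $\mathbb EV_f(\widehat W)\le\varepsilon/4$ for the sample of a fresh task.

The empirical error of any $w$ is at most $2f(w)$. The fresh sample is independent of $\widehat W$, and homogeneous halfspaces in $\widehat W$ have VC dimension at most $K$. The expected uniform deviation between empirical and true error is therefore at most $C\sqrt{K/n}\le\varepsilon/2$. ∎

## D. Proofs of the Lower Bounds

### D.1 From target sets to tasks

Say that $W$ *reaches* a set $Z$ if $\mathrm{dist}(W,Z)\le\tau$.

**Lemma D.1.** Let $Z_{i,b}\subseteq\mathbb B$, for $i\in[D]$ and $b\in[q]$, be compact sets such that:

1. for every $\sigma\in[q]^D$, some subspace of dimension at most $k$ meets all the sets $Z_{i,\sigma_i}$;
2. every $K$-dimensional subspace reaches at most a fifth of the $Dq$ sets.

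Then $T^*\ge D/(16\varepsilon)$ for star-convex tasks and $\varepsilon<1/4$. If the sets are convex, the same holds for convex tasks.

*Proof.* For a target set $Z$, define
$$f_Z(w)=\min\{1-\alpha:\ \alpha\in[0,1],\ w\in\alpha Z+(1-\alpha)\tau\mathbb B\},$$
with value $1$ if no such $\alpha$ exists. If $\alpha$ is admissible for $w$ and $|z|\le\tau$, then $\alpha'\alpha$ is admissible for $\alpha'w+(1-\alpha')z$. This gives Assumption 3.1. The sublevel sets are closed, and they are convex when $Z$ is convex.

Clearly $f_Z=0$ on $Z$. If $f_Z(w)=1-\alpha<1/2$, then $w/\alpha$ lies within $\tau$ of $Z$. So a subspace that does not reach $Z$ has value at least $1/2$.

Draw $\sigma$ uniformly and put $\pi=\min\{1,D/(4T)\}$. With probability $\pi$, a task is $f_{Z_{i,\sigma_i}}$ for a uniform $i$. Otherwise it is the constant $1$. We may reveal $(i,\sigma_i)$ with each nonconstant task and enlarge $\widehat W$ to dimension $K$.

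A fresh index $i$ has appeared in training with probability at most $T\pi/D\le1/4$. If it has not, $\sigma_i$ is uniform given the data. So $\widehat W$ reaches $Z_{i,\sigma_i}$ with probability at most $1/4+1/5<1/2$. The excess loss, averaged over $\sigma$, is at least $\pi/4=\min\{1/4,D/(16T)\}$. ∎

### D.2 Proof of Theorem 5.1(b)

Let $q=170d$ and $h=\lfloor d\ln(1/\tau)/(8\ln q)\rfloor$. For each word $u\in[q]^h$, draw $x(u)$ uniformly from the unit sphere. There are at most $\tau^{-d/8}$ points.

A projection $\Pi$ of rank $r<d$ satisfies $\Pr[|\Pi x|^2\le\beta r/d]\le(e\beta)^{r/2}$ for $\beta<1$ (Dasgupta & Gupta, 2003). Since $K\le d/2$, a point lies within $2\tau$ of a fixed $K$-dimensional subspace with probability at most $(6\tau)^{d/2}\le\tau^{d/4}$.

The projections of rank $d-K$ have a $\tau$-net of size at most $\tau^{-2d^2}$. Hence some $K$-dimensional subspace reaches $17d$ of the points with probability at most
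$$\tau^{-2d^2}\big(\tau^{-d/8}\tau^{d/4}\big)^{17d}<1 .$$
Fix points for which no subspace does so.

For $i=(l,a)\in[k]\times[h]$, let $Z_{i,b}=\{x(u):u_a=b\}$. An assignment $\sigma$ consists of $k$ words, and the span of their points gives condition 1. For each $i$, a $K$-dimensional subspace reaches fewer than $17d=q/10$ of the sets, which gives condition 2. Apply Lemma D.1 with $D=kh$. ∎

### D.3 Helpful lemmas for convex tasks

The first lemma stores about $\sqrt n$ symbols in $n$ dimensions.

**Lemma D.2.** Let $n$ be even and at least a universal constant $n_0$. Put $q=n^3$ and $h=\lceil\sqrt{n/\ln n}/64\rceil$. There are vectors $v_{a,b}\in\mathbb R^n$, for $a\in[h]$ and $b\in[q]$, of norm at most $2\sqrt n$, such that the convex sets
$$Y_{a,b}=v_{a,b}+\sum_{a'\ne a}\mathrm{conv}\{v_{a',b'}:b'\in[q]\}$$
have the following property. For every $a$ and every subspace $E$ of dimension at most $n/2$, all but at most $q/10$ values of $b$ satisfy $\mathrm{dist}(E,Y_{a,b})\ge1$.

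*Proof.* Draw independent standard Gaussian vectors. All have norm at most $2\sqrt n$ except with probability $n^4e^{-n/2}$.

Fix $a$ and a projection $\Pi$ of rank $n/2$. Condition on the vectors with $a'\neq a$, and suppose they obey the norm bound. Call $b$ *good* if
$$|\Pi v_{a,b}|^2\ge n/4\quad\text{and}\quad\langle\Pi v_{a,b},v_{a',b'}\rangle\ge-8\sqrt{n\ln n}\ \text{ for all }a'\ne a\text{ and all }b' .$$
These events are independent over $b$, and each fails with probability at most $e^{-n/32}+n^4n^{-8}\le2n^{-4}$. More than $q/10$ of them fail with probability at most $2^q(2n^{-4})^{q/10}\le2^{-q}$.

Take a union bound over $a$ and over an $n^{-2}$-net of projections, which has size at most $(3n^2)^{n^2}$. Since $q=n^3$, some choice of vectors obeys the norm bound and has at most $q/10$ bad values in every case.

If $b$ is good and $z\in Y_{a,b}$, then
$$\langle\Pi v_{a,b},z\rangle\ge n/4-8(h-1)\sqrt{n\ln n}\ge n/8 ,$$
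so $|\Pi z|\ge\sqrt n/16$. Also $|z|\le2h\sqrt n\le n$. Enlarge $E$ to dimension $n/2$, and choose $\Pi$ in the net close to the projection onto $E^\perp$. Then $\mathrm{dist}(z,E)\ge\sqrt n/16-1/n\ge1$. ∎

The second lemma forces the learner to divide its width among $k$ large subspaces.

**Lemma D.3.** Let $d\ge C$, $k\le K\le d/20$, and let $r\ge120K/k$ be an integer. There are subspaces $U_1,\dots,U_k$ of dimension at least $d/2$ with the following property. For every $K$-dimensional $W$ there are subspaces $W_1,\dots,W_k$ such that:

1. $\dim W_l\ge r$ for at most $k/10$ indices $l$;
2. $\mathrm{dist}(z,W_l)\le2d^4\,\mathrm{dist}(z,W)$ for every $l$ and every $z\in U_l$.

*Proof.* Let $U_l=\ker G_l$, where the $G_l$ are independent $\lfloor d/2\rfloor\times d$ standard Gaussian matrices. With probability at least $3/4$, all satisfy $\|G_l\|\le d$. We work on this event. Let $W_l$ be spanned by the right singular vectors of $G_l|_W$ with singular value at most $\eta=d^{-3}$.

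For $z\in U_l$ and $w\in W$, we have $\eta\,\mathrm{dist}(w,W_l)\le|G_lw|\le d|w-z|$. This gives property 2.

If property 1 fails for some $W$, then $r\le K$, and $m=\lceil k/10\rceil$ indices satisfy $\|G_lOO_l\|\le\eta$. Here $O\in\mathbb R^{d\times K}$ is an orthonormal basis of $W$, and $O_l\in\mathbb R^{K\times r}$ has orthonormal columns. Replace $O$ and the $O_l$ by points of $d^{-4}$-nets of such matrices. There are at most $d^{5dK+5mKr}$ choices, and the norms remain at most $3\eta$.

For fixed net points, the $m\lfloor d/2\rfloor r$ entries of the matrices $G_lOO_l$ are independent standard Gaussians. Each lies in $[-3\eta,3\eta]$ with probability at most $d^{-2}$. Since $mr\ge12K$, the total probability is at most
$$2^kd^{\,5dK+5mKr-(d-1)mr}\le2^kd^{\,5dK-dmr/2}\le2^kd^{-dK}<1/4 .\qquad∎$$

### D.4 Proof of Theorem 5.3

Let $r=\lceil\max\{120,n_0\}K/k\rceil$ and $n=2r$. If $K\le cd$ for a small enough $c$, then $K\le d/20$ and $n\le d/2$.

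Take $U_1,\dots,U_k$ from Lemma D.3. Inside each $U_l$, choose $J=\lfloor d/(2n)\rfloor$ mutually orthogonal blocks of dimension $n$. Place a copy $v^{l,j}_{a,b}$ of the vectors of Lemma D.2 in block $j$. For $i=(l,j,a)$, define the convex set
$$Z_{i,b}=\frac1d\Big(v^{l,j}_{a,b}+\sum_{(j',a')\ne(j,a)}\mathrm{conv}\{v^{l,j'}_{a',b'}:b'\in[q]\}\Big)\subseteq U_l .$$
Its points have norm at most $Jn/d\le1$.

**Condition 1 of Lemma D.1.** Given $\sigma$, put
$$z_l=\frac1d\sum_{j,a}v^{l,j}_{a,\sigma(l,j,a)} .$$
This point belongs to $Z_{i,\sigma_i}$ for every $i$ with first coordinate $l$. So $\mathrm{span}(z_1,\dots,z_k)$ meets all the selected sets.

**Condition 2.** Fix $W$ and an index $i=(l,j,a)$ with $\dim W_l<r$. Orthogonal projection onto block $(l,j)$ maps $W_l$ to a subspace of dimension at most $n/2$, and maps $Z_{i,b}$ to $Y_{a,b}/d$. By Lemma D.2, $\mathrm{dist}(W_l,Z_{i,b})\ge1/d$ for all but at most $q/10$ values of $b$. For those values, Lemma D.3 gives
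$$\mathrm{dist}(W,Z_{i,b})\ge\frac1{2d^5}>\tau .$$
At most a tenth of the indices $l$ were excluded, so $W$ reaches at most a fifth of all the sets.

Lemma D.1 now applies with
$$D=kJh\ge\frac{dk}{256\sqrt{n\ln n}}\ge c\,\frac{dk^{3/2}}{\sqrt{K\ln(2K/k)}} .\qquad∎$$
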